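# Verifying Pure Equilibria in Multiple-issue Quadratic Voting: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple-issue *Quadratic Voting* (QV), agents buy integer numbers of votes for or against several outcomes at a quadratic price, and ties are broken uniformly at random. Georgescu, Fox, Gautier and Wooldridge showed that pure Nash equilibria can be verified in polynomial time, both without a budget and with a polynomially bounded budget. The difficult case is the first, where their proof optimizes the set of winners and the winning score together. In this work, we show that this joint optimization is unnecessary. Two exchanges of single votes prove that, without a budget, some best response either has at most three tied winners or ties a set of outcomes that already lead all others. One binary search for each such set completes the proof, and gives a list of candidate ballots that does not depend on the agent's utilities. For polynomially bounded budgets we retain the known knapsack recurrence, and we show that verification is coNP-complete for arbitrary budgets written in binary.

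## 1 Introduction

*Quadratic Voting* (QV) lets voters report how much they care about a decision by charging them the square of the number of votes they cast (Lalley and Weyl 2018). With several outcomes, even a voter who knows all other ballots faces a nontrivial choice. A tie can be cheaper than an outright victory, and any nonempty set of outcomes can be made to tie for first place. To confirm that a profile is a Nash equilibrium, one must therefore rule out exponentially many sets of winners for each voter.

**Related work:** Eguia et al. (2019) extended QV to multiple alternatives. Georgescu et al. (2024) formalized a fixed-budget version and proved that pure equilibria can be verified in polynomial time, with no budget or with a polynomially bounded one. To our knowledge, theirs is the only earlier proof. For $m$ outcomes and no budget, it splits the winners by the sign of their votes, enumerates three cardinalities, and proves that one part of the split can be optimized separately. The other part is found by sweeping through the crossing points of a family of parabolas and rounding a stationary point in each interval. The result is a utility-dependent list of $O(m^5)$ ballots. From that paper we take the plan of listing candidate ballots, the formula in Eq. (1), and the fixed-budget recurrence.

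Uniform tie-breaking has also been studied for classical voting rules. Obraztsova, Elkind, and Hazon (2011) showed that scoring rules are easy for a single voter to manipulate under it. Desmedt and Elkind (2010) analysed plurality equilibria using deviations that withdraw a vote from a tied candidate or give one to the voter's favourite tied candidate. Our exchanges use the same moves, weighed against their quadratic prices.

**Our Contributions:** First, in Section 3.1, we give a short proof of the no-budget theorem. The new step is Lemma 3.1, which names $O(m^3)$ possible sets of winners in advance, using only the order of the other agents' vote totals. It replaces the split, the enumeration of cardinalities, the separation argument and the sweep. Second, in Section 3.2, we complete the result by restating the argument of Georgescu et al. for polynomially bounded budgets, which was already short. We add that their restriction on the budget cannot be dropped unless $\mathrm{P}=\mathrm{NP}$.

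## 2 Preliminaries

In this section, we recall the two mechanisms and describe them from the viewpoint of one agent.

**Definition 2.1** (Multiple-issue QV). An election has a set $N$ of agents and a set $\Omega$ of $m$ outcomes. Agent $i$ has a utility $u^i_\omega$ for each outcome $\omega$ and casts a ballot $v^i\in\mathbb Z^\Omega$, whose *cost* is $\|v^i\|^2=\sum_\omega (v^i_\omega)^2$. The *winners* are the outcomes with the largest vote total, and one of them is elected uniformly at random.

1. In *no-budget* QV, all ballots are allowed. Agent $i$ receives the expected utility of the elected outcome and pays $\alpha\|v^i\|^2$, where $\alpha>0$. The agent also receives a refund, which we omit because it does not depend on $v^i$.
2. In *fixed-budget* QV, only ballots of cost at most $B\in\mathbb N$ are allowed. Agent $i$ receives the expected utility of the elected outcome and pays nothing.

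A *best response* is an allowed ballot that maximizes the agent's payoff when the other ballots are fixed. A profile $v$ is a *(pure) Nash equilibrium* (NE) if every $v^i$ is a best response.

In computational problems, utilities and votes are integers written in binary. The price $\alpha$ is a rational number, fixed or given in the input. Any fixed real $\alpha$ that can be compared with rationals in polynomial time works equally well.

Fix an agent $i$. Write $u_\omega=u^i_\omega$, and let $s=\sum_{j\ne i}v^j$ be the vote totals of the other agents. A ballot $x$ for agent $i$ has *winner set* $W(x)=\arg\max_\omega(s_\omega+x_\omega)$ and *level* $\max_\omega(s_\omega+x_\omega)$. Let $\bar u(W)$ be the mean of $u_\omega$ over $W$. The payoff of $x$ is $\bar u(W(x))$ with a fixed budget, and without a budget it is

$$U(x)=\bar u(W(x))-\alpha\|x\|^2 .$$

A ballot has the nonempty winner set $W$ and level $t\in\mathbb Z$ exactly when $x_\omega=t-s_\omega$ on $W$ and $x_\omega\le t-1-s_\omega$ elsewhere. Minimizing each $|x_\omega|$ separately shows that the cheapest such ballot is

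$$
x^{W,t}_\omega=\begin{cases}t-s_\omega,&\text{if }\omega\in W,\\ \min(0,\;t-1-s_\omega),&\text{otherwise.}\end{cases}\tag{1}
$$

Finally, $e_\omega$ denotes the ballot consisting of one vote for $\omega$.

## 3 Computational Complexity

In this section, we verify equilibria by computing each agent's best achievable payoff, first without a budget and then with one.

### 3.1 No budget limit

**Definition 3.1.** For no-budget QV, $\mathrm{QVNE}$ asks whether a given profile $v$ is a pure NE. $\mathrm{DEVIATE}$ asks whether a given agent $i$ has a ballot $x$ with $U(x)>U(v^i)$.

**Theorem 3.1.** $\mathrm{DEVIATE}\in\mathrm P$.

Call a nonempty set $W\subseteq\Omega$ *leading* if $s_\omega>s_\phi$ for all $\omega\in W$ and $\phi\notin W$. A leading set is a prefix of the outcomes sorted by decreasing $s_\omega$, so there are at most $m$ of them. Let $\mathcal F$ consist of the leading sets and all nonempty sets of at most three outcomes. Then $|\mathcal F|=O(m^3)$. The theorem follows from two lemmas: it suffices to consider winner sets in $\mathcal F$, and each winner set is easy to price.

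**Lemma 3.1** (Completeness). *In no-budget QV, some best response has its winner set in $\mathcal F$.*

*Proof.* Best responses exist, because $U(x)\le\max_\omega u_\omega-\alpha\|x\|^2$ leaves only finitely many ballots with $U(x)\ge U(0)$. Choose a best response $x$ with as few winners as possible. Let $W=W(x)$ and $k=|W|$. If $k\le3$ we are done, so assume $k\ge4$. By the choice of $x$,

$$\text{every ballot with fewer than $k$ winners is strictly worse than $x$.}\tag{2}$$

*No winner has $x_\omega>0$.* Suppose that $\omega\in W$ and $z=x_\omega\ge1$. The ballot $x+e_\omega$ has winner set $\{\omega\}$ and costs $2z+1$ more than $x$. The ballot $x-e_\omega$ has winner set $W\setminus\{\omega\}$ and costs $2z-1$ less than $x$. Since $u_\omega+(k-1)\,\bar u(W\setminus\{\omega\})=k\,\bar u(W)$, the utilities cancel in

$$
\begin{aligned}
U(x+e_\omega)+(k-1)\,U(x-e_\omega)-k\,U(x)
&=\alpha\big[(k-1)(2z-1)-(2z+1)\big]\\
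&\ge 4\alpha(z-1)\ \ge\ 0 .
\end{aligned}
$$

Hence one of the two ballots is at least as good as $x$, contradicting (2).

*No loser has $x_\phi<0$.* Suppose that $\phi\notin W$ and $x_\phi\le-1$. Let $\omega$ be a member of $W$ of largest utility. We have just shown that $x_\omega\le0$. The ballot $x+e_\omega+e_\phi$ makes $\omega$ the only winner, and $u_\omega\ge\bar u(W)$. The change in cost is $(2x_\omega+1)+(2x_\phi+1)\le0$. This ballot is therefore at least as good as $x$, again contradicting (2).

For all $\omega\in W$ and $\phi\notin W$ we now have

$$s_\omega\ \ge\ s_\omega+x_\omega\ >\ s_\phi+x_\phi\ \ge\ s_\phi ,$$

so $W$ is leading. $\square$

**Lemma 3.2** (Pricing). *Given $s$ and a nonempty $W\subseteq\Omega$, a cheapest ballot $x^W$ with winner set $W$ can be found in polynomial time.*

*Proof.* By Eq. (1), we must minimize $c(t)=\|x^{W,t}\|^2$ over $t\in\mathbb Z$. Put $\ell=\min_\omega s_\omega$ and $r=1+\max_\omega s_\omega$. The entries of $x^{W,t}$ are nondecreasing in $t$. They are nonpositive for $t\le\ell$ and nonnegative for $t\ge r$. Thus $c$ is nonincreasing up to $\ell$ and nondecreasing from $r$ on.

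Each summand of $c$ has the form $(t-a)^2$ or $\min(0,t-a)^2$, so $c$ is convex and $c(t+1)-c(t)$ is nondecreasing. The least integer $t\in[\ell,r]$ with $c(t+1)\ge c(t)$ is therefore a minimizer. Binary search finds it with $O(\log(r-\ell+1))$ evaluations of $c$, all on integers of polynomial length. $\square$

> **Algorithm 1:** Deciding $\mathrm{DEVIATE}$
>
> 1. For each $W\in\mathcal F$, compute $x^W$ by Lemma 3.2.
> 2. Return Yes if $U(x^W)>U(v^i)$ for some $W\in\mathcal F$, and No otherwise.

*Proof of Theorem 3.1.* Algorithm 1 performs $O(m^3)$ binary searches, so it runs in polynomial time. Let $x$ be the best response from Lemma 3.1 and let $W=W(x)\in\mathcal F$. The ballot $x^W$ has the same winners as $x$ and costs no more, so it is also a best response. Hence agent $i$ can improve on $v^i$ if and only if one of the listed ballots does. $\square$

**Theorem 3.2.** $\mathrm{QVNE}\in\mathrm P$.

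*Proof.* A profile is a pure NE exactly when Algorithm 1 returns No for every agent. $\square$

The list $\{x^W:W\in\mathcal F\}$ is computed from $s$ alone. The same $O(m^3)$ ballots thus contain a best response for every utility vector and every $\alpha>0$. The next example shows that both parts of $\mathcal F$ are needed, and that three cannot be replaced by two.

**Example 3.1.** Let $\alpha=1$, $s=(1,0,-1,-1)$ and $u=(0,2,5,-7)$. Every set containing outcome $4$ has mean utility at most $0$. The other sets are as follows.

| $W$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|
| Mean utility | $0$ | $2$ | $5$ | $1$ | $5/2$ | $7/2$ | $7/3$ |
| Least cost | $0$ | $2$ | $5$ | $1$ | $3$ | $5$ | $2$ |

Only $\{1,2,3\}$ gives a positive payoff, and it is not leading.

Now let $\alpha=1$, $m\ge4$, $s=(1,0,\dots,0)$ and $u=(0,2,\dots,2)$. A ballot with positive payoff must cost less than $2$. Checking these ballots leaves only $-e_1$, whose winner set is the leading set $\Omega$.

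### 3.2 Fixed budget

We now turn to elections in which every agent has $B$ credits.

**Definition 3.2.** $\mathrm{DEVIATE}_B$ and $\mathrm{QVNE}_B$ are the problems of Definition 3.1 for fixed-budget QV, with $B$ part of the input.

The next theorem uses the same assumption on $B$, and the same recurrence, as Georgescu et al. (2024).

**Theorem 3.3.** *If $B$ is bounded by a fixed polynomial in the input size, then $\mathrm{DEVIATE}_B$ and $\mathrm{QVNE}_B$ are in $\mathrm P$.*

*Proof.* Number the outcomes $1,\dots,m$. An allowed ballot has $|x_j|\le\sqrt B$ for all $j$, so its level is an integer $t$ with $|t-\max_j s_j|\le\sqrt B$. Fix such a $t$. By Eq. (1), outcome $j$ costs $p_j=(t-s_j)^2$ as a winner and $q_j=\min(0,t-1-s_j)^2$ as a loser.

Let $D_t(j,k,b)$ be the largest total utility of $k$ winners chosen among the first $j$ outcomes, subject to these $j$ outcomes costing at most $b$. Its value is $-\infty$ if no such choice exists, in particular if $k<0$ or $b<0$. For $j=0$, the only finite values are $D_t(0,0,b)=0$ with $b\ge0$. Outcome $j$ either wins or loses, so

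$$D_t(j,k,b)=\max\big\{\,u_j+D_t(j-1,k-1,b-p_j),\ \ D_t(j-1,k,b-q_j)\,\big\}.$$

The agent's best payoff is the maximum of $D_t(m,k,B)/k$ over these levels $t$ and $1\le k\le m$. Computing it takes $O(m^2(B+1)^{3/2})$ arithmetic operations on numbers of polynomial length. Comparing it with the current payoff decides $\mathrm{DEVIATE}_B$, and doing so for every agent decides $\mathrm{QVNE}_B$. $\square$

**Remark.** Georgescu et al. also mention that, in practice, no-budget votes can be taken to be bounded by a constant $K$. Section 3.1 needs no such bound. If $|x_j|\le K$ is imposed as a rule, the recurrence above applies: take $B=mK^2$, forbid each option whose cost $p_j$ or $q_j$ exceeds $K^2$, and maximize $D_t(m,k,b)/k-\alpha b$ over $t$, $k$ and $0\le b\le B$.

This completes the proof of the tractability results. One might hope that an analogue of Lemma 3.1 would also replace the recurrence and remove the bound on $B$. The following result, which is not used above, rules out a polynomial-time algorithm for unrestricted budgets unless $\mathrm P=\mathrm{NP}$.

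**Theorem 3.4.** *If $B$ is unrestricted and written in binary, then $\mathrm{DEVIATE}_B$ is NP-complete and $\mathrm{QVNE}_B$ is coNP-complete, even with two agents.*

The proof is in Appendix A.

## 4 Conclusions and Future Work

Without a budget, a QV agent always has a best response whose winners number at most three or already lead the election. This reduces equilibrium verification to $O(m^3)$ binary searches per agent. With a polynomially bounded budget a knapsack recurrence suffices, while arbitrary binary budgets make verification coNP-complete.

We have not tried to minimize the list of candidate ballots, and its smallest possible size is a natural question. The proof of Lemma 3.1 uses little about the pricing rule beyond the prices of consecutive votes, so it may also be useful for other vote-buying mechanisms.

# Supplementary Material

## A Computational Complexity: Binary Budgets

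*Proof of Theorem 3.4.* An allowed ballot has polynomial length, so $\mathrm{DEVIATE}_B\in\mathrm{NP}$ and $\mathrm{QVNE}_B\in\mathrm{coNP}$.

For hardness we use Subset Sum, which is NP-complete (Garey and Johnson 1979): given positive integers $w_1,\dots,w_{n-1}$ and $T$ in binary, decide whether some of the $w_j$ sum to $T$. After doubling, we may assume that all these numbers are even. Append $w_n=T-1$. This is the only odd weight, so the answer does not change. Write $w(L)=\sum_{j\in L}w_j$.

Take outcomes $0,1,\dots,n$. For $j\ge1$ set $s_j=nw_j$ and $u_j=-w_j$, and set

$$s_0=-\sum_{j\ge1}s_j,\qquad u_0=1-T+\sum_{j\ge1}w_j,\qquad B=\|s\|^2+2nT+n .$$

Agent 2 has utility $0$ for every outcome and casts the allowed ballot $s$, so this agent is always best responding. Agent 1 has utilities $u$.

A ballot under which outcome $0$ loses gives agent 1 a negative payoff. Consider a ballot $x$ under which outcome $0$ is a winner, and let $L\subseteq\{1,\dots,n\}$ be its set of losers. Its payoff is

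$$\frac{w(L)-T+1}{n+1-|L|}.\tag{3}$$

With $y=s+x$, its cost is

$$\|x\|^2=\|s\|^2+\|y\|^2+2\sum_{j\ge1}s_j(y_0-y_j)\ \ge\ \|s\|^2+2n\,w(L).$$

If $x$ is allowed, this forces $w(L)\le T$. Conversely, let $L\subseteq\{1,\dots,n\}$ satisfy $w(L)\le T$, and choose $y=-1$ on $L$ and $y=0$ elsewhere. The ballot $y-s$ has loser set $L$ and costs $\|s\|^2+|L|+2n\,w(L)\le B$.

Let agent 1 currently cast this ballot for $L=\{n\}$. By Eq. (3) its payoff is $0$. A beneficial deviation therefore exists exactly when some $L$ satisfies both $w(L)\le T$ and $w(L)-T+1>0$, that is, $w(L)=T$. The profile is a pure NE exactly when there is no such $L$. The construction takes polynomial time, which proves both claims. $\square$
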